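\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\large\bf Dynkin game under a non-convex constraint:\\ model-free values and the Stefan problem}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study Dynkin's game under a $g_\Gamma$-expectation. The position is confined to a fixed closed set $\Gamma\ni0$, which need not be convex. The generator is a Lipschitz function of the position and vanishes at zero. We determine the sets $\Gamma$ for which every game with bounded, uniformly continuous, possibly path-dependent rewards has the same value under all bounded, uniformly non-degenerate volatilities. For these sets the value is a pathwise superhedging price. On the line they are the Lebesgue null sets. Among sets of $\sigma$-finite length in $\R^d$ they are those which meet every $C^2$ curve in zero length. We also compute the $g_\Gamma$-expectation for arbitrary $\Gamma$ on the line, when the generator is zero and the reward is a Lipschitz function of terminal Brownian motion that admits a face-lift. Its space derivative solves a Stefan problem whose latent heats are the lengths of the gaps of $\Gamma$.
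\end{abstract}

\noindent{\bf Keywords:} Ambiguity, constrained BSDE, Dynkin game, rectifiability, Stefan problem.

\section{Introduction}

In the stopping game of E.B. Dynkin [11], two players choose stopping times $\tau$ and $\sigma$, and the second pays the first
\[
R(\tau,\sigma)=L_\tau1_{\{\tau\le\sigma\}}+U_\sigma1_{\{\sigma<\tau\}},\qquad L\le U. \tag{1.1}
\]
J. Cvitani\'c and I. Karatzas [7] identified its value with the solution of a backward stochastic differential equation (BSDE) reflected at $L$ and $U$. The identification survives when ambiguity is modelled by a nonlinear $g$-expectation. See H. Wu [26], E. Bayraktar and S. Yao [2], R. Dumitrescu, M.-C. Quenez and A. Sulem [10], and, for irregular rewards, [15] and [19].

Wu [26] also proposed to model ambiguity by a constraint. The reward is then evaluated by the $g_\Gamma$-expectation $\E^{g,\phi}$ of S. Peng [22] and S. Peng and M. Xu [23]. This is the smallest supersolution whose integrand stays in $\Gamma=\{\phi=0\}$. The lower and upper values are
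\[
\underline V=\sup_\tau\inf_\sigma\E^{g,\phi}_0[R(\tau,\sigma)],\qquad
\overline V=\inf_\sigma\sup_\tau\E^{g,\phi}_0[R(\tau,\sigma)]. \tag{1.2}
\]
For increasing $L$, Wu obtained the value as a limit of penalized reflected BSDEs. This construction needs no convexity, but it does not show how much ambiguity a given constraint creates.

For convex $\Gamma$ there are several ways to find out. Duality turns the constraint into a penalized uncertainty about the drift; see [8] and [17]. For a terminal reward and constant coefficients, M. Broadie, J. Cvitani\'c and H.M. Soner [4] showed that it suffices to face-lift the reward and solve the unconstrained problem. See also B. Bouchard, R. Elie and L. Moreau [3]. These methods see only the convex hull of $\Gamma$, so they do not apply to integer positions or minimum lot sizes. Integer positions have been studied in discrete time by S. Gerhold and P. Kr\"uhner [14] and in [5]. We know of no corresponding computation in continuous time.

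We show that a non-convex constraint can create uncertainty about the \emph{volatility}, and we determine when this uncertainty is total. Throughout, $\Gamma\ni0$ is a fixed closed set and $g$ is a Lipschitz function of the position with $g(0)=0$. Call $\Gamma$ \emph{thin} if no concave function on a ball has, almost everywhere, its gradient in $\Gamma$ and its Laplacian below a negative constant. Our results are the following.

\begin{itemize}
\item If $\Gamma$ is thin, every game with bounded uniformly continuous rewards has the same value under all bounded, uniformly non-degenerate volatility processes. That value is the solution of a hedging problem in which no probability appears. If $\Gamma$ is not thin, some game has different values under two constant volatilities (Theorem 3.1).

\item Purely unrectifiable sets are thin. A product of closed subsets of the line is thin exactly when all its factors are Lebesgue null. A set of $\sigma$-finite length is thin exactly when it meets every $C^2$ curve in zero length (Proposition 2.3).

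\item Let $d=1$, $g=0$, and let $h$ be Lipschitz with a face-lift $\hat h$. Then $\E^{0,\phi}_t[h(W_T)]=v(T-t,W_t)$ for $t<T$, where
\[
v_r=\tfrac12\big(\beta(v_x)\big)_x,\qquad v(0,\cdot)=\hat h,\qquad
\beta(p)=\int_0^p1_\Gamma(q)\,dq \tag{1.3}
\]
(Theorem 3.2). For an interval this is the heat equation, as in [4]. In general it is an integrated Stefan problem.
\end{itemize}

Superhedging is known to degenerate for other reasons: under transaction costs, by H.M. Soner, S.E. Shreve and J. Cvitani\'c [24], and under very rich stochastic volatility, by Y. Dolinsky and A. Neufeld [9], who also treat game options. Here the unconstrained market is complete and there are no transaction costs. The effect comes from the geometry of $\Gamma$ alone.

The proof of Theorem 3.1 attaches to any hedge the lowest wealth it can have at a given time and state. For thin $\Gamma$ this function is concave and satisfies a first-order inequality from which the volatility has disappeared. A chain of such functions converts an almost sure hedge into one that works on every continuous path.

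Section 2 sets up the framework and proves the propositions we need. Section 3 contains the main theorems and their proofs.

\section{BSDE, Constrained BSDE and thin constraints}

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F,P)$ with augmented filtration $(\mathcal F_t)$, and fix $T>0$. We write $\mathcal T$ for the stopping times with values in $[0,T]$, and $H^2$ for the predictable processes $Z$ with $E\int_0^T|Z_t|^2dt<\infty$. Let $\mathbf C$ be the space of continuous paths $\omega:[0,T]\to\R^d$ with $\omega_0=0$, under the supremum norm. We use the following assumptions.

\begin{itemize}
\item[(A1)] $g:\R^d\to\R$ has Lipschitz constant $\kappa$, and $g(0)=0$.
\item[(A2)] $\Gamma\subset\R^d$ is closed, $0\in\Gamma$, and $\phi=\operatorname{dist}(\cdot,\Gamma)$.
\item[(A3)] $S_t=\int_0^ta_s\,dW_s$. The \emph{volatility} $a$ is a progressively measurable $d\times d$ matrix such that $a$ and $a^{-1}$ are bounded. We fix $\Lambda$ with $aa^\top\le\Lambda I$.
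\item[(A4)] $L_t=L(t,S)$ and $U_t=U(t,S)$, where $L\le U$ are bounded functions on $[0,T]\times\mathbf C$. For some nondecreasing $\varpi$ with $\varpi(0+)=0$,
\[
|L(t,\omega)-L(s,\omega')|\vee|U(t,\omega)-U(s,\omega')|
\le\varpi\big(|t-s|+\|\omega_{\cdot\wedge t}-\omega'_{\cdot\wedge s}\|\big).
\]
\end{itemize}

\begin{definition}
A \emph{$g$-supersolution} with terminal value $\xi\in L^2(\mathcal F_T)$ is an adapted triple $(X,Z,C)$ satisfying
\[
X_t=\xi+\int_t^Tg(Z_s)\,ds+C_T-C_t-\int_t^TZ_s\cdot dS_s. \tag{2.1}
\]
Here $E\sup_tX_t^2<\infty$, $Z\in H^2$, and $C$ is right-continuous and nondecreasing with $C_0=0$. When $C=0$ we write $X_t=\E^g_t[\xi]$. The supersolution is \emph{constrained} if $Z\in\Gamma$ holds $dt\times dP$-a.e. The constrained supersolution with the smallest $X$ defines the \emph{$g_\Gamma$-expectation} $\E^{g,\phi}_t[\xi]=X_t$.
\end{definition}

In the variable $a^\top Z$ this is a constrained BSDE of the kind considered in [22] and [26]. Put $g_m=g+m\phi$. We use three known results.

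\begin{pro}
\begin{itemize}
\item[(i)] {\rm([22])} Let $(X^m,Z^m,C^m)$ be continuous $g$-supersolutions with $X^m\uparrow X$ and $E\sup_tX_t^2<\infty$. Then $\sup_mEC^m_T<\infty$, and there is a $g$-supersolution $(X,Z,C)$ with $Z^m\to Z$ in $L^1(dt\times dP)$.
\item[(ii)] {\rm([22])} If $\xi$ has a constrained supersolution, as every bounded $\xi$ does, then it has a smallest one, and $\E^{g_m}_t[\xi]\uparrow\E^{g,\phi}_t[\xi]$.
\item[(iii)] {\rm([16], [26, Theorem 3.1], [2])} If $L<U$, there is a continuous process $X^m$ with $L\le X^m\le U$, $X^m_T=L_T$ and
\[
dX^m=-g_m(Z^m)\,dt-dK^{m,+}+dK^{m,-}+Z^m\cdot dS.
\]
The continuous nondecreasing processes $K^{m,+}$ and $K^{m,-}$ grow only on $\{X^m=L\}$ and $\{X^m=U\}$ respectively. Moreover, $X^m_t$ is the value at time $t$ of the game under $\E^{g_m}_t$.
\end{itemize}
\end{pro}

By (ii), $\E^{g,\phi}$ is monotone and commutes with the addition of constants. If a bounded continuous $X$ has the dynamics (2.1), then $Z\in H^2$ automatically: apply It\^o's formula to $(X-c)^2$, where $c$ is an upper bound of $X$.

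\begin{definition}
A \emph{wealth process} has the form
\[
X_t=X_0-\int_0^tg(Z_s)\,ds+\int_0^tZ_s\cdot dS_s,\qquad Z\in H^2,\quad Z\in\Gamma\ \text{a.e.} \tag{2.2}
\]
A \emph{hedge} is a wealth process together with $\sigma\in\mathcal T$ such that $Z=0$ after $\sigma$ and, almost surely, $X_t\ge R(t,\sigma)$ for all $t$.
\end{definition}

The next proposition adapts the penalization argument of [26].

\begin{pro}
Under (A1)--(A4), $\underline V=\overline V=\inf\{X_0:(X,\sigma)\text{ is a hedge}\}$. We denote this number by $V$.
\end{pro}

\begin{proof}
Let $(X,\sigma)$ be a hedge and $\tau\in\mathcal T$. Stop $X$ at $\tau$ and let it jump down to $R(\tau,\sigma)$ at time $T$. This gives a constrained supersolution, so $\overline V\le X_0$.

Replacing $U$ by $U+\eps$ raises $\underline V$ by at most $\eps$, and a hedge for the new rewards is a hedge for the old ones. It therefore suffices to find a hedge with $X_0\le\underline V$ when $L<U$.

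By Proposition 2.1, $X^m$ increases with $m$ and $X^m_0\le\underline V$. The times $\sigma_m=\inf\{t:X^m_t=U_t\}\wedge T$ decrease to some $\sigma\in\mathcal T$. Up to $\sigma_m$, the process $X^m$ is a $g$-supersolution with $C^m=K^{m,+}+m\int\phi(Z^m)\,dt$. Hence
\[
X^m_\sigma\ge\E^g_\sigma[X^m_{\sigma_m}]=\E^g_\sigma[R(T,\sigma_m)]\longrightarrow R(T,\sigma)\quad\text{in }L^2.
\]
By Proposition 2.1(i), the processes $X^m_{\cdot\wedge\sigma}$ increase to a supersolution $(X,Z,C)$, and $mE\int_0^\sigma\phi(Z^m)\,dt$ stays bounded. Thus $Z\in\Gamma$ a.e., and $Z=0$ after $\sigma$. The pair $(X+C,\sigma)$ is the required hedge.
\end{proof}

We now turn to the geometry of $\Gamma$. A concave function has a second-order Taylor expansion at almost every point, by Alexandrov's theorem [12]. We call these points \emph{regular}, and second derivatives refer to this expansion. \emph{Length} means the Hausdorff measure $\mathcal H^1$, and a \emph{$C^2$ curve} is a one-dimensional $C^2$ submanifold.

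\begin{definition}
A closed set $\Gamma$ is \emph{thick} if there are $c>0$ and a concave function $w$ on some open ball such that
\[
Dw\in\Gamma\quad\text{and}\quad\Delta w\le-c\qquad\text{a.e.} \tag{2.3}
\]
Otherwise $\Gamma$ is \emph{thin}.
\end{definition}

\begin{pro}
Let $\Gamma\subset\R^d$ be closed and nonempty.
\begin{itemize}
\item[(i)] If $\Gamma$ meets every Lipschitz curve in zero length, then $\Gamma$ is thin.
\item[(ii)] If $\Gamma$ is thin, then it meets every $C^2$ curve in zero length.
\item[(iii)] If $\Gamma$ has $\sigma$-finite length, the converse of (ii) holds.
\item[(iv)] A product $\Gamma_1\times\dots\times\Gamma_d$ is thin if and only if every $\Gamma_i$ is Lebesgue null.
\end{itemize}
\end{pro}

\begin{proof}
(i) Let $w$ satisfy (2.3). The map $Dw$ has locally bounded variation, so it agrees with a $C^1$ map outside a set of small measure [12]. After relabelling the coordinates, we obtain a $C^1$ map $F$ and a compact set $A$ of regular points, of positive measure, on which $Dw=F\in\Gamma$ and $\partial_1F_1\le-c/d$. Some line parallel to the first axis meets $A$ in positive length. By the area formula, $F$ maps this intersection onto a subset of $\Gamma$ of positive length, which lies on a Lipschitz curve.

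(ii) Suppose that $\Gamma$ meets a $C^2$ curve in positive length. After relabelling, $(s,f(s))\in\Gamma$ for $s\in E$, where $f$ is $C^2$ and $E$ is closed with positive measure. Let $s_0$ be a density point of $E$. Define $k$ by $k(s_0)=k'(s_0)=0$ and $k''=1_E-1_{E^c}$. For small $r>0$ we have $k(s_0\pm r)>0$. Consider the concave function
\[
w(x_1,x')=\min_{|s-s_0|\le r}\{sx_1+f(s)\cdot x'+k(s)\}.
\]
For $x$ near $0$, every minimizer $s$ is interior, and $|f''\cdot x'|<1$. The expression in braces is then strictly concave on each component of $E^c$, so $s\in E$. Hence $Dw=(s,f(s))\in\Gamma$ at regular points.

The minimizer also satisfies $x_1=-k'(s)-f'(s)\cdot x'$, and the right side is $2$-Lipschitz in $s$. So $s=\partial_1w$ decreases in $x_1$ at rate at least $1/2$. This gives $\Delta w\le\partial_{11}w\le-1/2$, and $\Gamma$ is thick.

(iii) For $d=1$ this follows from (i). Let $d\ge2$, let $\Gamma$ be thick, and take $w,F,A$ as in (i). By the coarea formula, $\mathcal H^{d-1}(A\cap\{F_1=s\})>0$ for a set of $s$ of positive measure. Since $\Gamma$ has $\sigma$-finite length, $\Gamma\cap\{p_1=s\}$ is countable for almost every $s$ [13, 2.10.25]. Therefore
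\[
\Sigma=\{p\in\Gamma:\mathcal H^{d-1}(A\cap\{Dw=p\})>0\}
\]
has a projection of positive outer measure, and so $\mathcal H^1(\Sigma)>0$.

The function $w^*(p)=\max_{x\in A}\{w(x)-p\cdot x\}$ is finite and convex. If $x\in A$ and $Dw(x)=p$, then $-x\in\partial w^*(p)$. Thus $\dim\partial w^*(p)\ge d-1$ on $\Sigma$. By a theorem of G. Alberti [1], the set where the subdifferential of a convex function on $\R^d$ has dimension at least $d-1$ is covered, up to zero length, by countably many $C^2$ curves. One of these curves meets $\Gamma$ in positive length.

(iv) If some factor has positive measure, apply (ii) to a line. If all factors are null and $\gamma$ is a Lipschitz curve, then $\gamma_i'=0$ a.e. on $\gamma_i^{-1}(\Gamma_i)$. Hence $\gamma'=0$ a.e. on $\gamma^{-1}(\Gamma)$, and (i) applies.
\end{proof}

The following construction replaces dynamic programming in our argument. It produces a function of finitely many variables, although neither the volatility nor the strategy is Markovian.

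\begin{definition}
Let $X$ be a wealth process, $s_0\in[0,T)$, $A\in\mathcal F_{s_0}$, and $B$ an open ball. Put
\[
Q=[s_0,T)\times B,\qquad\zeta=\inf\{t\ge s_0:S_t\notin B\}\wedge T.
\]
Let $N>0$ be such that $X_t\ge-N$ on $A$ for $s_0\le t<\zeta$. Let $\mathcal R$ be the set of points of $Q\times\R$ each of whose neighbourhoods is visited by $(t,S_t,X_t)_{s_0\le t<\zeta}$ on a subset of $A$ of positive probability. The \emph{lowest wealth function} is
\[
u(t,x)=N\wedge\inf\{y:(t,x,y)\in\mathcal R\},\qquad(t,x)\in Q.
\]
\end{definition}

The set $\mathcal R$ is relatively closed, so $u$ is lower semicontinuous, and $|u|\le N$. The complement of $\mathcal R$ is a countable union of open sets that are almost surely not visited. Together with the continuity of paths, this gives two properties.

\begin{itemize}
\item[(E1)] Almost surely on $A$, $X_t\ge u(t,S_t)$ for $s_0\le t<\zeta$.
\item[(E2)] If $u(t,x)<N$ and $O$ is a neighbourhood of $(t,x,u(t,x))$, there is a rational $s>s_0$ with $P(A,\ s<\zeta,\ (s,S_s,X_s)\in O)>0$.
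\end{itemize}

We say that a $C^2$ function $\psi$ \emph{touches} $u$ at a point if $u-\psi$ vanishes there and is nonnegative at all nearby points of the domain of $u$. Points with $t=s_0$ are allowed. The symbols $D$ and $\Delta$ refer to the space variable.

\begin{pro}
At a point where $\psi$ touches $u$, we have $D\psi\in\Gamma$. If in addition $D^2\psi\le0$ there, then
\[
\psi_t+\tfrac\Lambda2\Delta\psi+g(D\psi)\le0. \tag{2.4}
\]
\end{pro}

\begin{proof}
The argument follows the one used for stochastic target problems by H.M. Soner and N. Touzi [25]. Let $(\bar t,\bar x)$ be the point. If $u(\bar t,\bar x)=N$, then $\psi$ has a local maximum there relative to $Q$. So $D\psi=0$ and $\psi_t\le0$, and both assertions hold.

Let $u(\bar t,\bar x)<N$, and suppose that one assertion fails. Subtract $|t-\bar t|^2+|x-\bar x|^4$ from $\psi$. For small $r>0$ the set
\[
O=\{(t,x)\in Q:|t-\bar t|\vee|x-\bar x|\le r\}
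\]
is compact, $u\ge\psi$ on $O$, and $u\ge\psi+r^4$ where $|t-\bar t|\vee|x-\bar x|=r$. The process $Y_t=X_t-\psi(t,S_t)$ satisfies
\[
dY=b\,dt+(Z-D\psi)\cdot dS,\qquad
b=-g(Z)-\psi_t-\tfrac12\operatorname{tr}(aa^\top D^2\psi).
\]
For small $r$ there is a constant $K$ such that $b\le K|Z-D\psi|$ while $(t,S_t)\in O$. Indeed, if $D\psi(\bar t,\bar x)\notin\Gamma$, then $|Z-D\psi|$ is bounded away from zero there, and $g$ is Lipschitz. If instead $D^2\psi(\bar t,\bar x)\le0$ and (2.4) fails, then $\psi_t+\frac12\operatorname{tr}(aa^\top D^2\psi)+g(D\psi)\ge0$ on $O$, so $b\le g(D\psi)-g(Z)$.

By (E2) there are a time $s$ and an event $A'\in\mathcal F_s$ of positive probability, contained in $A\cap\{s<\zeta\}$, on which $(s,S_s)$ is interior to $O$ and $Y_s<r^4$. Let $\rho$ be the first time $t\ge s$ with $|t-\bar t|\vee|S_t-\bar x|=r$. On $A'$ we have $\rho<\zeta$, and (E1) gives $Y\ge0$ on $[s,\rho]$ and $Y_\rho\ge r^4$.

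Since $a^{-1}$ is bounded, a Girsanov change with bounded kernel gives a probability $P'\sim P$ under which $(1_{A'}Y_{t\wedge\rho})_{t\ge s}$ is a nonnegative local supermartingale. Then
\[
r^4P'(A')\le E'[1_{A'}Y_\rho]\le E'[1_{A'}Y_s]<r^4P'(A'),
\]
a contradiction.
\end{proof}

For a thin constraint the second-order term in (2.4) disappears.

\begin{pro}
Let $\Gamma$ be thin and let $u$ be a lowest wealth function.
\begin{itemize}
\item[(i)] Each $u(t,\cdot)$ is concave and has a supergradient in $\Gamma$ at every point of $B$.
\item[(ii)] Wherever $\psi$ touches $u$, we have $\psi_t+g(D\psi)\le0$.
\item[(iii)] Let $B'\subset B$ be an open ball at distance $\delta>0$ from $\partial B$, and put $M=2\kappa N/\delta$. On $[s_0,T)\times B'$, the function $u$ is $(2N/\delta)$-Lipschitz in $x$, and $u(t,x)-Mt$ is nonincreasing in $t$.
\end{itemize}
\end{pro}

\begin{proof}
We first recall why a continuous function $f$ on a ball is concave if all functions touching it have $D^2\psi\le0$ at the point of contact. If $f$ is not concave, there are a segment and a quadratic $\psi$, strictly convex along the segment, such that $f-\psi$ is smaller at an inner point than at both ends. Add to $f-\psi$ a large multiple of the squared distance to the line through the segment. The sum has a local minimum, which yields a touching function whose Hessian has a positive eigenvalue.

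\smallskip
\emph{Claim. If $f$ is continuous on a ball and all functions touching it have gradient in $\Gamma$ at the point of contact, then $f$ is concave.}

Let $k$ be the largest number of positive eigenvalues of $D^2\psi$, over all touching functions and all points of contact. Suppose that $k\ge1$. Choose the origin and an orthogonal splitting $x=(x',x'')\in\R^k\times\R^{d-k}$ so that near $0$
\[
f(x)\ge f(0)+p\cdot x+2\lambda|x'|^2-K|x''|^2,\qquad\lambda>0.
\]
For small $r>0$ put
\[
w(x)=\min_{|y|\le r}\{f(y,x'')+p'\cdot(x'-y)-\lambda|x'-y|^2\}.
\]
At $x=0$ the only minimizer is $y=0$. So all minimizers are interior for $x$ in a small ball, to which we restrict $w$. The function $w$ is continuous, and $w+\lambda|x'|^2$ is concave in $x'$.

Let $\chi$ touch $w$ at $\bar x$, and let $\bar y$ be a minimizer for $\bar x$. Near $(\bar x,\bar y)$,
\[
f(y,x'')\ge\chi(x',x'')-p'\cdot(x'-y)+\lambda|x'-y|^2, \tag{2.5}
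\]
with equality at that point. The substitution $x'=y+\bar x'-\bar y$ gives a function touching $f$ with gradient $D\chi(\bar x)$. Hence $D\chi(\bar x)\in\Gamma$.

Suppose that $D^2\chi(\bar x)e\cdot e>0$ for some $e$. Then $e''\ne0$, because $w$ is concave in $x'$. Take a linear map $J$ with $Je''=e'$, and substitute $x'=\bar x'+J(x''-\bar x'')$ in (2.5). We obtain a function of $(y,x'')$ touching $f$. Its Hessian form at the vector $(z,se'')$, with $z\in\R^k$ and $s\in\R$, equals
\[
s^2D^2\chi(\bar x)e\cdot e+2\lambda|se'-z|^2.
\]
This is positive definite on a space of dimension $k+1$, contrary to the choice of $k$.

It follows that $w$ is concave. At its regular points $Dw\in\Gamma$ and $\Delta w\le-2\lambda$, so $\Gamma$ is thick. This contradiction shows that $k=0$ and proves the claim.

\smallskip
(i) Fix $t$ and a ball $B'$ with closure in $B$. The continuous functions
\[
f_n(x)=\inf_{(s,z)\in Q}\{u(s,z)+n|s-t|^2+n|z-x|^2\}
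\]
increase to $u(t,x)$. For large $n$ the infimum is attained for all $x\in B'$. If $\psi$ touches $f_n$ at $x$ and $(\bar s,\bar z)$ is a minimizer, then
\[
(s,z)\mapsto\psi(z+x-\bar z)-n|s-t|^2-n|\bar z-x|^2
\]
touches $u$ at $(\bar s,\bar z)$. So $D\psi(x)\in\Gamma$ by Proposition 2.4. By the claim, $f_n$ is concave on $B'$, with gradient in $\Gamma$ at regular points. Supergradients are locally bounded and pass to limits, and $\Gamma$ is closed. This proves (i).

\smallskip
(ii) Let $\psi$ touch $u$ at $(\bar t,\bar x)$, and put $(q,p)=(\psi_t,D\psi)(\bar t,\bar x)$. Near that point, for some $K>0$,
\[
u(t,x)\ge u(\bar t,\bar x)+q(t-\bar t)+p\cdot(x-\bar x)-K|t-\bar t|^2-K|x-\bar x|^2.
\]
Let $I$ be a small compact neighbourhood of $\bar t$ in $[s_0,T)$, and put
\[
w(x)=\min_{t\in I}\{u(t,x)-q(t-\bar t)+2K|t-\bar t|^2\}.
\]
By (i), $w$ is concave. We have $w(\bar x)=u(\bar t,\bar x)$, and any minimizer $t_x$ satisfies
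\[
w(x)\ge w(\bar x)+p\cdot(x-\bar x)-K|x-\bar x|^2+K|t_x-\bar t|^2.
\]
Hence $Dw(\bar x)=p$. As $x\to\bar x$ through regular points, $t_x\to\bar t$ and $Dw(x)\to p$.

Let $x$ be a regular point near $\bar x$, and let $P_x$ be the second-order Taylor polynomial of $w$ at $x$. For $\eps>0$ the function
\[
(t,z)\mapsto q(t-\bar t)-2K|t-\bar t|^2+P_x(z)-\eps|z-x|^2
\]
touches $u$ at $(t_x,x)$. Proposition 2.4 gives $Dw(x)\in\Gamma$ and
\[
\tfrac\Lambda2\Delta w(x)\le-q+4K(t_x-\bar t)-g(Dw(x)).
\]
The right side tends to $-q-g(p)$ as $x\to\bar x$. If $q+g(p)>0$, then (2.3) holds on a small ball, which is impossible.

\smallskip
(iii) By concavity and $|u|\le N$, supergradients at points of $B'$ have norm at most $2N/\delta$. So (ii) gives $\psi_t\le M$ wherever $\psi$ touches $u$ in $[s_0,T)\times B'$.

Suppose that $u(t_2,x)-M't_2>u(t_1,x)-M't_1$ for some $M'>M$, $t_1<t_2$ and $x\in B'$. Minimize $u(t,z)-M't+n|z-x|^2$ over $[s_0,t_2]\times\overline{B'}$. By lower semicontinuity, for large $n$ a minimizer has $t<t_2$ and $z\in B'$. This gives a touching function with $\psi_t=M'$, a contradiction.
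\end{proof}

Holding a position $p$ from time $s$ to time $t$ along a path $\omega$ produces the \emph{gain}
\[
p\cdot(\omega_t-\omega_s)-g(p)(t-s). \tag{2.6}
\]
Gains over successive intervals are added. The next proposition builds a sampled feedback from an inf-convolution, a device familiar from deterministic control [6].

\begin{pro}
In the situation of Proposition 2.5(iii), let $\eps>0$. For each $t_0\in[s_0,T)$ there is a trading rule, with positions in $\Gamma$ and finitely many deterministic trading times, whose gain on $[t_0,t]$ is at least
\[
u(t,\omega_t)-u(t_0,\omega_{t_0})-\eps
\]
for every $t\in[t_0,T)$ and every continuous path that stays in $B'$ on $[t_0,t]$. The trading times are $t_0$ plus fixed constants. Each position is a Borel function of the time and state at which it is taken.
\end{pro}

\begin{proof}
Take $\eta>0$ and $K>2N/\eta^2$, and put
\[
v(t,x)=\inf_{s_0\le s<T}\{u(s,x)+K(t-\eta-s)^2\}.
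\]
For $s_0+\eta\le t<T$ the infimum is attained at some $s\in(t-2\eta,t)$. By Proposition 2.5(iii), for such $t$ and $x\in B'$,
\[
u(t,x)-2M\eta\le v(t,x)\le u(t-\eta,x). \tag{2.7}
\]
By Proposition 2.5(i), $v(t,x)-Kt^2$ is \emph{jointly} concave on $\R\times B$. At a regular point of $(s_0+\eta,T)\times B$, some quadratic touches $v$. After a translation in time and the addition of a constant, it touches $u$. So $Dv\in\Gamma$ and $v_t\le-g(Dv)$ there. Passing to limits, we find for every $(t,x)\in[s_0+\eta,T)\times B$ a point $p\in\Gamma$ with
\[
v(r,z)\le v(t,x)+p\cdot(z-x)-g(p)(r-t)+K(r-t)^2,\qquad r\ge t,\ z\in B. \tag{2.8}
\]

On $[t_0,t_0+\eta]$, hold a supergradient $p\in\Gamma$ of $u(t_0,\cdot)$ at $\omega_{t_0}$. The gain up to a time $t$ in this interval is at least
\[
u(t_0,\omega_t)-u(t_0,\omega_{t_0})-M\eta.
\]
Here $u(t_0,\omega_t)\ge u(t,\omega_t)-M\eta$, and at $t=t_0+\eta$ we also have $u(t_0,\omega_t)\ge v(t,\omega_t)$.

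Afterwards trade at the times $t_0+\eta+j\eta'$, $j\ge0$, choosing $p$ by (2.8). Summing (2.8) and using (2.7), we see that the total error is at most $3M\eta+K\eta'T$. This is less than $\eps$ if first $\eta$ and then $\eta'$ is small.

In both phases the permitted positions form nonempty compact sets with a Borel graph over $(t,x)$. They therefore admit Borel selections [18, Theorem 28.8].
\end{proof}

\section{Dynkin's game under a non-convex constraint}

Proposition 2.2 expresses $V$ through hedges that trade continuously and succeed almost surely in one model. We compare them with hedges that trade finitely often and succeed on every path.

A \emph{simple strategy} on $\mathbf C$ consists of stopping times $0=r_0\le r_1\le\cdots$ of the canonical filtration and positions $p_j\in\Gamma$ held between $r_j$ and $r_{j+1}$. On each path $r_j=T$ for large $j$, and $p_j$ is a Borel function of the path stopped at $r_j$. Let $G_t(\omega)$ be the gain on $[0,t]$, computed by (2.6).

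Let $V^*$ be the infimum of the numbers $y$ for which some simple strategy satisfies, for \emph{every} $\omega\in\mathbf C$,
\[
y+G_t(\omega)\ge L(t,\omega)\quad\text{for all }\
t\le\inf\{s:y+G_s(\omega)\ge U(s,\omega)\}\wedge T. \tag{3.1}
\]
The number $V^*$ depends only on $g$, $\Gamma$ and the functions $L,U$. Our main result is the following.

\begin{thm}
Let $g$ and $\Gamma$ satisfy (A1) and (A2). The following are equivalent.
\begin{itemize}
\item[(a)] $\Gamma$ is thin.
\item[(b)] For every volatility satisfying (A3) and all rewards satisfying (A4),
\[
\underline V=\overline V=V^*.
\]
\item[(c)] For all rewards $L\le U$ that are bounded Lipschitz functions of $(t,\omega_t)$, the value of the game with $S=\nu W$ does not depend on $\nu>0$.
\end{itemize}
In particular, for $d=1$ these statements hold if and only if $\Gamma$ is Lebesgue null.
\end{thm}

\begin{proof}
Clearly (b) implies (c). The last sentence follows from Proposition 2.3(iv).

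\smallskip
\emph{(a) implies (b).} Run a simple strategy satisfying (3.1) along $S$, and stop it at the time appearing in (3.1). Its wealth is bounded, so it is a hedge. Thus $V\le V^*$.

Conversely, fix a hedge $(X,\sigma)$, a number $\delta>0$, and $N>\sup(|L|\vee|U|)$. Then $X\ge-N$. Put $\eps_0=\varpi(8\delta)$. We construct a simple strategy such that, with
\[
H_t=X_0+\delta+G_t,
\]
the function $H+\eps_0$ stays above $L$ until it reaches $U$, on every path. This gives $V^*\le X_0+\delta+\varpi(8\delta)$, and hence $V^*\le V$.

\emph{Step 1: the data carried along a path.} For $\omega\in\mathbf C$ put $t_{-1}=t_0=0$ and
\[
t_{k+1}=\inf\{t>t_k:|\omega_t-\omega_{t_k}|=\delta\}\wedge(t_k+\delta)\wedge T.
\]
These times reach $T$ after finitely many steps. At time $t_k<T$ we shall choose a rational pair $(s_k,x_k)$. Let $B_k$ and $B'_k$ be the open balls about $x_k$ of radii $3\delta$ and $2\delta$. The pairs chosen so far determine the event
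\[
A_k=\{\sigma\ge s_k\}\cap\{S_r\in B_i\text{ for all }r\in[s_i,s_{i+1}]\text{ and }i<k\}\in\mathcal F_{s_k}.
\]
Let $u_k$ and $\zeta_k$ be the lowest wealth function and the exit time associated with $(X,s_k,A_k,B_k,N)$. We maintain the conditions
\[
t_{k-1}\le s_k\le t_k,\qquad|x_k-\omega_{t_k}|<\delta,\qquad
H_{t_k}>u_k(t_k,\omega_{t_k}). \tag{3.2}
\]
For $k=0$ they hold with $(s_0,x_0)=(0,0)$, by (E1).

\emph{Step 2: on $A_k$, the process $S$ is close to $\omega$.} Assume (3.2) up to index $k$, and let $t\in[t_k,t_{k+1}]$. For $i\le k$, the path $\omega$ stays within $3\delta$ of $x_i$ on $[t_{i-1},t_{i+1}]$. For $i<k$, this interval contains $[s_i,s_{i+1}]$. Hence on $A_k$, for $s_k\le r<\zeta_k$ with $r\le t+\delta$,
\[
|r-t|\le2\delta,\qquad\|S_{\cdot\wedge r}-\omega_{\cdot\wedge t}\|\le6\delta.
\]
Consequently
\[
|L_r-L(t,\omega)|\le\eps_0,\qquad|U_r-U(t,\omega)|\le\eps_0. \tag{3.3}
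\]
Since $\sigma\ge s_k$ on $A_k$, (3.3) also holds at $r\wedge\sigma$. Thus $X_r=X_{r\wedge\sigma}\ge L(t,\omega)-\eps_0$. By the definition of $u_k$,
\[
u_k(t,\omega_t)\ge L(t,\omega)-\eps_0,\qquad t_k\le t<t_{k+1}. \tag{3.4}
\]

\emph{Step 3: trading on $[t_k,t_{k+1}]$.} Let $\eps$ be the largest of $1,\frac12,\frac13,\dots$ such that $H_{t_k}\ge u_k(t_k,\omega_{t_k})+2\eps$. The path stays in $B'_k$ on $[t_k,t_{k+1}]$, so the rule of Proposition 2.6 gives
\[
H_t\ge u_k(t,\omega_t)+\eps,\qquad t_k\le t<t_{k+1}. \tag{3.5}
\]
By (3.4) and continuity, $H_t+\eps_0\ge L(t,\omega)$ on $[t_k,t_{k+1}]$. If $t_{k+1}=T$, or if $H_{t_{k+1}}+\eps_0\ge U(t_{k+1},\omega)$, the construction ends and we hold $0$ afterwards.

\emph{Step 4: the next pair.} Otherwise write $\bar t=t_{k+1}$, $\bar x=\omega_{\bar t}$ and $\bar H=H_{\bar t}$. Then
\[
\bar H<U(\bar t,\omega)-\eps_0<N.
\]
By (3.5), $u_k(t,\omega_t)<\bar H-\eps/2$ for $t$ slightly smaller than $\bar t$. Let $0<\eta<\bar t-t_k$, and apply (E2) at such a time $t>\bar t-\eta$. We obtain a rational $s\in(\bar t-\eta,\bar t)$ and an event $A'\subset A_k\cap\{s<\zeta_k\}$ of positive probability on which
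\[
|S_s-\bar x|<\eta,\qquad X_s<\bar H-\eps/2.
\]
On $A'\cap\{\sigma<s\}$, (3.3) would give $X_s\ge U_\sigma\ge U(\bar t,\omega)-\eps_0>\bar H$. So $\sigma\ge s$ almost surely on $A'$.

Take $s_{k+1}=s$ and a rational $x_{k+1}$ with $|x_{k+1}-\bar x|<\delta$. Then $A'\subset A_{k+1}$ up to a null set, and $S_s\in B'_{k+1}$ on $A'$. By (E1), $u_{k+1}(s,S_s)\le X_s$ almost surely on $A'$. Proposition 2.5(iii) now yields
\[
u_{k+1}(\bar t,\bar x)\le\bar H-\eps/2+2N(1+\kappa)\eta/\delta.
\]
For small $\eta$ the right side is less than $\bar H$. Hence some rational pair satisfies (3.2) at index $k+1$. We choose the first such pair in a fixed enumeration.

Only countably many functions $u_k$ and numbers $\eps$ can occur, and each of these functions is Borel. All our choices are therefore Borel functions of the past of $\omega$. There are finitely many trades on each path, so the strategy is simple. This proves (b).

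\smallskip
\emph{(c) implies (a).} Let $w$ satisfy (2.3). After a translation we may assume that $w(0)=0$ and that $w$ is $\ell$-Lipschitz near the closed ball of radius $r$ about $0$. Let $\Pi$ be the projection onto this ball, and put
\[
L(t,\omega)=w(\Pi\omega_t)+(\kappa\ell+1)t,\qquad
U(t,\omega)=L(t,\omega)+(r-|\omega_t|)^+.
\]

Let $S=\nu W$ and $\sigma=\inf\{t:|S_t|=r\}\wedge T$. The singular part of the Hessian of a concave function is nonpositive, so $\Delta w\le-c$ also in distributions. It\^o's formula for mollifications of $w$ gives
\[
w(S_t)\le\int_0^tDw(S_s)\cdot dS_s-\tfrac12c\nu^2t,\qquad t\le\sigma.
\]
Since $S_t$ has a density, $Z=Dw(S)1_{[0,\sigma]}$ lies in $\Gamma$ a.e. If $c\nu^2/2\ge2\kappa\ell+1$, the corresponding wealth with $X_0=0$ dominates $L$ up to $\sigma$. Also $L_\sigma=U_\sigma$ on $\{\sigma<T\}$. Hence $V\le0$ for large $\nu$.

Now put $\tau=T\wedge\frac r{1+\kappa}$ and let $\sigma\in\mathcal T$ be arbitrary. Linearizing $g$ gives
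\[
\E^{g,\phi}_0[R(\tau,\sigma)]\ge\E^g_0[R(\tau,\sigma)]=E'[R(\tau,\sigma)].
\]
Here $E'$ refers to a probability under which $S=\nu W'+\int\mu\,dt$, with $W'$ a Brownian motion and $|\mu|\le\kappa$. Put $Y=\nu\sup_{t\le T}|W'_t|$, so that $|S_t|\le\kappa t+Y$. Then
\[
L_\tau\ge\tau-\ell Y,\qquad
U_t\ge r-\kappa t-(\ell+1)Y\ge\tau-(\ell+1)Y\quad(t\le\tau).
\]
Therefore $V\ge\tau-(\ell+1)\nu E\sup_{t\le T}|W_t|$, which is positive for small $\nu$. So (c) fails.
\end{proof}

For terminal rewards and $g=0$, one trade is enough.

\begin{cor}
Assume (A2) and (A3), let $\Gamma$ be thin, and let $h:\R^d\to\R$ be Lipschitz. Then
\[
\E^{0,\phi}_0[h(S_T)]=\inf_{p\in\Gamma}\ \sup_{x\in\R^d}\{h(x)-p\cdot x\},
\]
where the left side is $+\infty$ if there is no constrained supersolution.
\end{cor}

\begin{proof}
Constant positions give the inequality $\le$. Conversely, add its increasing part to a constrained supersolution. The result is a wealth process $X$ that is a martingale, so $X_t\ge h(S_t)-K\sqrt{T-t}$ for a constant $K$.

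Form $u$ with $s_0=0$, $A=\Omega$, a ball $B$ about $0$, and $N$ large. Then $u(t,x)\ge h(x)-K\sqrt{T-t}$. By Proposition 2.5 with $\kappa=0$, $u$ is nonincreasing in $t$, and some $p_B\in\Gamma$ satisfies
\[
h(x)\le u(0,x)\le X_0+p_B\cdot x,\qquad x\in B.
\]
These inequalities keep $p_B$ bounded as $B$ increases to $\R^d$. A limit point $p\in\Gamma$ satisfies $h(x)\le X_0+p\cdot x$ for all $x$.
\end{proof}

\begin{remark}
For $\Gamma=\eps\mathbb Z^d$ the price in Corollary 3.1 is at least $h(0)$, however small $\eps$ is. For strictly concave $h$ it therefore does not approach the unconstrained price $Eh(S_T)$.

A thin set can also be a $C^1$ curve. Let $f(0)=0$, where $f'$ is continuous and almost nowhere approximately differentiable, as a typical Brownian path is. If the graph of $f$ met a $C^2$ curve in positive length, $f'$ would agree with a $C^1$ function on a set of positive measure. So the graph is thin by Proposition 2.3(iii), whereas a parabola is thick.
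\end{remark}

We next determine how the volatility enters the evaluation of terminal rewards for an arbitrary constraint on the line. From now on $d=1$, $g=0$ and $S=W$. A \emph{gap} is a component $(p_-,p_+)$ of $\R\setminus\Gamma$. Let $\beta$ be as in (1.3), and put $\alpha(p)=p-\beta(p)$. A Lipschitz function on $\R$ is \emph{admissible} if every function touching it has slope in $\Gamma$ at the point of contact.

\begin{pro}
\begin{itemize}
\item[(i)] A Lipschitz function $f$ is admissible if and only if each gap has an \emph{interface} $x_*\in[-\infty,\infty]$ such that
\[
f'\ge p_+\ \text{ a.e. on }(-\infty,x_*),\qquad
f'\le p_-\ \text{ a.e. on }(x_*,\infty). \tag{3.6}
\]
In that case $f'\in\Gamma$ a.e. and, summing over the finite interfaces,
\[
\big(\alpha(f')\big)'=-\sum(p_+-p_-)\,\delta_{x_*}. \tag{3.7}
\]
\item[(ii)] If admissible $\ell$-Lipschitz functions $f_n$ converge locally uniformly to $f$, then $f$ is admissible and $\beta(f_n')\to\beta(f')$ in distributions.
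\item[(iii)] If an $\ell$-Lipschitz function $h$ has an admissible majorant, it has a smallest one. This \emph{face-lift} $\hat h$ is $\ell$-Lipschitz.
\end{itemize}
\end{pro}

\begin{proof}
(i) Let $f$ be admissible. Wherever $f'$ exists it is a limit of slopes of touching functions, so it lies in $\Gamma$. For $p$ in a gap, $f(x)-px$ has no local minimum. It therefore increases up to some $x_*$ and decreases afterwards, which gives (3.6). Conversely, under (3.6) a touching slope is at least $p_+$ at points $x\le x_*$, and at most $p_-$ at points $x>x_*$. Formula (3.7) follows from
\[
\alpha(f'(x))=\sum_{\text{bounded gaps}}(p_+-p_-)\big(1_{\{x<x_*\}}-1_{\{p_+\le0\}}\big)\quad\text{a.e.} \tag{3.8}
\]

(ii) For each gap, any limit point of the interfaces of $f_n$ satisfies (3.6) for $f$. The interface is unique, so the interfaces converge. Only gaps contained in $[-\ell,\ell]$ contribute to (3.8). Hence $\alpha(f_n')\to\alpha(f')$ boundedly a.e., and $\beta(f_n')=f_n'-\alpha(f_n')$ converges as stated.

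(iii) Let $\hat h$ be the infimum of the admissible majorants. This family is preserved by $f\mapsto f(\cdot+y)+\ell|y|$, so $\hat h$ is $\ell$-Lipschitz. Let $\psi$ touch $\hat h$ at $x$; we may assume that the local minimum is strict. Choose majorants with $f_n(x)\to\hat h(x)$. For large $n$, the functions $f_n-\psi$ have local minima at points $x_n\to x$. So $\psi'(x)=\lim\psi'(x_n)\in\Gamma$.
\end{proof}

\begin{thm}
Let $\Gamma\subset\R$ be closed with $0\in\Gamma$. Let $h$ be Lipschitz and have an admissible majorant, as it does when it is bounded above. There is a unique continuous function $v$ on $[0,\infty)\times\R$, Lipschitz in $x$ uniformly in $r$, such that
\[
v_r=\tfrac12\big(\beta(v_x)\big)_x\quad\text{in distributions},\qquad v(0,\cdot)=\hat h. \tag{3.9}
\]
Every $v(r,\cdot)$ is admissible, and
\[
\E^{0,\phi}_t[h(W_T)]=v(T-t,W_t),\qquad t<T.
\]
The position in the smallest constrained supersolution is $Z_t=v_x(T-t,W_t)$.
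\end{thm}

\begin{proof}
Let $\ell$ be a Lipschitz constant of $h$.

\emph{Step 1: comparison.} Let $v,\tilde v$ be continuous on $[r_0,r_1]\times\R$ and uniformly Lipschitz in $x$, with $v\le\tilde v$ at $r_0$. Suppose that $v$ solves the equation in (3.9). Suppose that $\tilde v$ either solves it too, or is Lipschitz in both variables and satisfies $\tilde v_r\ge\frac12(\beta(\tilde v_x))_x$. We claim that $v\le\tilde v$.

Put $z=v-\tilde v$ and $F=\beta(v_x)-\beta(\tilde v_x)$. Since $0\le\beta'\le1$, we have $Fz_x\ge F^2$. With the weight $e^{-|x|}$, the function $z$ lies in $L^2(H^1)$ and $z_r$ lies in its dual. The usual chain rule gives
\[
\frac d{dr}\int(z^+)^2e^{-|x|}dx
\le\int_{\{z>0\}}(-F^2+|F|z)e^{-|x|}dx
\le\frac14\int(z^+)^2e^{-|x|}dx.
\]
Gronwall's lemma proves the claim, and with it uniqueness.

\emph{Step 2: one implicit time step.} Let $f$ be admissible and $\ell$-Lipschitz, and let $\delta>0$. We construct an admissible $\ell$-Lipschitz function $w$ with
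\[
w-\delta\big(\beta(w')\big)'=f. \tag{3.10}
\]
Let $\gamma_\eps$ be the inverse of $p\mapsto\beta(p)+\eps p$. The map
\[
\theta\mapsto(1-\eps\delta\,\partial_x^2)^{-1}\big(\theta-\eps\gamma_\eps(\theta)+\eps f'\big)
\]
is an order-preserving strict contraction of $L^\infty(\R)$, and it preserves the set $\{|\gamma_\eps(\theta)|\le\ell\}$. Its fixed point $\theta_\eps$ satisfies
\[
e_\eps-\delta\theta_\eps''=f',\qquad e_\eps=\gamma_\eps(\theta_\eps),\qquad|e_\eps|\le\ell.
\]
Thus $\theta_\eps$ is bounded in $W^{2,\infty}$. Along a sequence $\eps\to0$, we have $\theta_\eps\to\theta$ locally uniformly and $e_\eps\to e$ weakly$^*$. Since $\beta(e_\eps)\to\theta$, all cluster points of $e_\eps(x)$ lie in the interval $\beta^{-1}(\theta(x))$. So $\beta(e)=\theta$ a.e. The function $w=f+\delta\theta'$ has $w'=e$ and solves (3.10).

To prove admissibility, fix a gap. Let $c$ be the value of $\beta$ on it, and let $x_*$ be the interface of $f$. Almost everywhere,
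\[
w'>p_+\ \text{ on }\{\theta>c\},\qquad
w'<p_-\ \text{ on }\{\theta<c\},\qquad
w'=f'\ \text{ on }\{\theta=c\}. \tag{3.11}
\]
The last equality holds because $\theta''=0$ a.e. on a level set of $\theta$.

On a component of $\{\theta<c\}$ contained in $(-\infty,x_*)$ we would have $\delta\theta''=w'-f'\le p_--p_+<0$. If the component is bounded, this contradicts $\theta=c$ at its ends. If it is unbounded, it contradicts the boundedness of $\theta$. So every component of $\{\theta<c\}$ meets $[x_*,\infty)$. In the same way, every component of $\{\theta>c\}$ meets $(-\infty,x_*]$.

Define $y_*$ as follows.
\begin{itemize}
\item If $x_*$ is infinite or $\theta(x_*)=c$, put $y_*=x_*$.
\item If $\theta(x_*)<c$, let $y_*$ be the left end of the component of $\{\theta<c\}$ containing $x_*$.
\item If $\theta(x_*)>c$, let $y_*$ be the right end of the component of $\{\theta>c\}$ containing $x_*$.
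\end{itemize}
To the left of $y_*$ we have $\theta\ge c$, and equality occurs only to the left of $x_*$. The symmetric statement holds to the right of $y_*$. By (3.11), $w$ satisfies (3.6) with interface $y_*$.

\emph{Step 3: existence and the upper bound.} Starting from $f_0=\hat h$, use Step 2 to solve
\[
f_{k+1}-\tfrac\delta2\big(\beta(f_{k+1}')\big)'=f_k.
\]
The difference $f_k-f_j$ is $2\ell$-Lipschitz, and it is the derivative of a function bounded by $\ell\delta|k-j|/2$. Hence $|f_k-f_j|\le K\sqrt{\delta|k-j|}$, where $K\ge\ell$ depends only on $\ell$. Along a sequence $\delta\to0$, the functions $f_{\lfloor r/\delta\rfloor}(x)$ converge locally uniformly to a continuous function $v(r,x)$.

By Proposition 3.1(ii), $v$ solves (3.9) and every $v(r,\cdot)$ is admissible. Also $|v(r,\cdot)-\hat h|\le K\sqrt r$. By (3.7),
\[
v_r-\tfrac12v_{xx}=-\tfrac12\big(\alpha(v_x)\big)_x
=\tfrac12\sum(p_+-p_-)\,\delta_{x_*(r)}\ge0. \tag{3.12}
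\]
Applying It\^o's formula to mollifications of $v$ and passing to the limit, we get
\[
v(T-t,W_t)=v(T,0)+\int_0^tv_x(T-s,W_s)\,dW_s-C_t,
\]
with $C$ nondecreasing and the integrand in $\Gamma$ a.e. A final downward jump of size $(\hat h-h)(W_T)$ makes this a constrained supersolution for $h(W_T)$. The same holds for every horizon and every starting point.

\emph{Step 4: minimality.} Let $v^m(r,x)=\E^{m\phi}_0[h(x+W_r)]$, computed with horizon $r$. By E. Pardoux and S. Peng [21], $v^m$ is a continuous viscosity solution of
\[
v^m_r=\tfrac12v^m_{xx}+m\phi(v^m_x),
\]
and $\E^{m\phi}_t[h(W_T)]=v^m(T-t,W_t)$. By the comparison theorem for BSDEs and Step 3, $v^m$ is $\ell$-Lipschitz in $x$ and $h-\ell\sqrt r\le v^m\le v$. Let $\bar v$ be the increasing limit of $v^m$; it is lower semicontinuous. By Proposition 2.1(ii), it remains to show that $\bar v\ge v$ on $(0,T]\times\R$.

Suppose that $\bar v-\psi$ has a strict local minimum at a point with $r>0$. Then $v^m-\psi$ has local minima converging to that point, and at these $\psi_r-\frac12\psi_{xx}\ge m\phi(\psi_x)$. So wherever $\psi$ touches $\bar v$ with $r>0$,
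\[
\psi_x\in\Gamma,\qquad\psi_r\ge\tfrac12\psi_{xx}. \tag{3.13}
\]
The first property makes every $\bar v(r,\cdot)$, $r>0$, admissible. Indeed, a strict local minimum of $\bar v(r,\cdot)-\psi$ is a limit of local minima of $\bar v(s,x)-\psi(x)+n(s-r)^2$. Thus $\bar v(r,\cdot)+\ell\sqrt r$ is an admissible majorant of $h$, and so
\[
|\bar v(r,\cdot)-\hat h|\le K\sqrt r,\qquad r>0. \tag{3.14}
\]

Fix $\eta\in(0,T)$. For $r\in[\eta,T]$ put
\[
\tilde v(r,x)=\inf_{0<s\le2T}\{\bar v(s,x)+n(r-s)^2\}.
\]
By (3.14), we can take $n$ so large that the infimum is always attained with $|s-r|\le\eta/2$. Then $\tilde v$ is Lipschitz in both variables. It inherits (3.13) by translation of test functions, so $\tilde v(r,\cdot)$ is admissible for $\eta<r<T$. A continuous viscosity supersolution of the heat equation is also a distributional one. Hence, for almost every $r$, the function $e=\tilde v_x(r,\cdot)$ has locally bounded variation and
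\[
e'\le2\tilde v_r\le K'
\]
as measures, for a constant $K'\ge0$.

Since $0\le\beta'\le1$, we also have $(\beta(e))'\le K'$. So the singular part of $(\beta(e))'$ is nonpositive. By (3.7), its absolutely continuous part equals that of $e'$. Therefore $(\beta(\tilde v_x))_x\le2\tilde v_r$.

At $r=\eta$, (3.14) gives $v\le\tilde v+3K\sqrt\eta$. By Step 1,
\[
v\le\tilde v+3K\sqrt\eta\le\bar v+3K\sqrt\eta\qquad\text{on }[\eta,T]\times\R.
\]
Letting $\eta\to0$ completes the proof.
\end{proof}

\begin{remark}
The optimal position $e=v_x$ solves $e_r=\frac12\beta(e)_{xx}$. This is the enthalpy form of the Stefan problem [20], with temperature $\beta(e)$. Each bounded gap is a phase transition, and its length is the latent heat. Step 2 is a version of the classical fact that this equation creates no mushy regions. Formula (3.12) locates the increasing process of the constrained BSDE before time $T$: it is generated by the free boundaries.

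For example, let $\Gamma=\R\setminus(0,1)$ and $h(x)=\min(2x,-x)$. Then $\hat h=h$ and
\[
v(r,x)=\min(x,0)-E|x+W_r|.
\]
The constrained price is $-E|W_T|$, whereas $E\hat h(W_T)=-\frac32E|W_T|$. So a face-lift followed by the unconstrained expectation does not give the price for this non-convex constraint.
\end{remark}

\begin{remark}
By (3.6), the slopes of a bounded admissible function lie in the component of $\Gamma$ containing $0$. By Theorem 3.2, the price of a bounded Lipschitz reward $h(W_T)$ therefore depends only on this component. Such rewards cannot distinguish $\{0\}$ from a Cantor set of positive measure containing $0$. Theorem 3.1 shows that games with bounded rewards can. The reason is that the upper barrier lets the minimizer use any part of $\Gamma$ locally and then stop.
\end{remark}

\begin{remark}
We have not treated generators or constraints that depend on time or on wealth, and Theorem 3.2 concerns terminal rewards in dimension one. It remains open which equation replaces (3.9) for a thick non-convex constraint in dimension $d\ge2$.
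\end{remark}

\end{document}
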